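# Exact Maximum Count of Boundary Pieces of ReLU Classifiers: The Shallow Case and an Obstruction at Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of affine pieces of the decision boundary is a natural complexity measure for ReLU classifiers. Piwek, Klukowski and Hu showed how to compute it for a given network. We determine its exact maximum for every architecture with one hidden layer. With $d$ inputs and $n$ neurons, the maximum is $\sum_{i\le d}\binom ni$ if $n\ge d+2$, and one less otherwise. Thus a single decision boundary can pass through every region of a largest possible hyperplane arrangement. For deep networks the product of these numbers is an upper bound, and we find an obstruction to attaining it. When $d\ge2$ and the widths are at least $d$, equality forces every hidden width but the last to be congruent to $d$ modulo $4$. When $d\ge4$, equality fails for all sufficiently wide deep networks. The obstruction also lowers the known upper bound on the total number of affine pieces.

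## 1 Background

The predictions of a binary classifier depend only on the sign of its output. Piwek, Klukowski and Hu [2023] therefore proposed measuring the complexity of a ReLU classifier by the number of affine pieces of its zero set. Their main theorem gives this number exactly, in terms of convex hulls built from the weights.

That theorem evaluates one network at a time, and does not say how large the count can be for an architecture. The classical bounds on affine regions do not answer this question either. A network with $n$ hidden neurons on $\mathbb R^d$ may have about $n^d/d!$ regions, but its output layer has only $n+1$ parameters with which to steer the zero set through them. We show that the zero set can nevertheless visit them all, and then ask whether this remains true at greater depth.

## 2 The Largest Boundary of an Architecture

### 2.1 From Regions to Boundary Pieces

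Write $\sigma(t)=\max\{0,t\}$ and $\Phi_d(n)=\sum_{i=0}^d\binom ni$, with $\Phi_{-1}=0$. Let $f:\mathbb R^d\to\mathbb R$ be computed by a fully connected ReLU network with hidden widths $n_1,\dots,n_L$, an affine output, and no skip connections. A neuron is *active* where its pre-activation is positive.

A *region* is the interior, when nonempty, of the set of inputs with a given activation pattern. It is convex, and $f$ is affine on it. A *boundary piece* is a $(d-1)$-dimensional set $\overline C\cap\{f=0\}$, where $C$ is a region on which $f$ is not constant. We write #Total and #Boundary for the numbers of regions and of distinct boundary pieces. A region is *crossed* if $f$ takes both signs on it. Distinct crossed regions give distinct pieces.

An arrangement of $n$ hyperplanes in $\mathbb R^d$ has at most $\Phi_d(n)$ regions, with equality exactly in general position [Zaslavsky, 1975]. Applying this layer by layer gives

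$$\#\text{Boundary}\le\#\text{Total}\le\prod_{l=1}^L\Phi_d(n_l).\tag{1}$$

### 2.2 Counting and Bounding the Pieces

Zhang et al. [2018] and Alfarra et al. [2023] place the decision boundary inside a tropical hypersurface, which yields upper bounds. Piwek et al. [2023] make this description exact. They write $f$ as a difference of two maxima of affine functions, with coefficient sets $P,N\subset\mathbb R^{d+1}$. In the nondegenerate case, they count boundary pieces as the upper edges of $\operatorname{conv}(P\cup N)$ joining $P$ to $N$. They count affine pieces as the upper vertices of the Minkowski sum $P\oplus N$. For generic networks with one hidden layer these are the counts defined above. Stargalla et al. [2025] study the computational cost of counting regions, and Li [2026] studies the boundaries of random networks.

On the extremal side, Pan and Srikumar [2016] exhibit exponentially many boundary pieces when $n\le d$. For wide layers, the folding construction of Montúfar et al. [2014] gains a factor of about $(n/d)^d$ per layer. The product bound in (1) is due to Montúfar [2017]. Serra et al. [2018] refine it using the loss of rank in narrow layers, but their bound equals the product when all widths are at least $2d$. They also show that #Total attains the product when $d=1$ and all widths are at least $3$.

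We know of no earlier determination of the exact maximum of #Boundary for general $d$ and $n$, and of no upper bound below the product for wide networks.

### 2.3 Contributions

- **One hidden layer.** We determine the maximum of #Boundary for all $d$ and $n$ (Theorem 5).
- **Deep networks.** We reduce equality in (1) to a question about a single layer (Proposition 8). We answer it negatively for three of the four residue classes of widths in every dimension $d\ge2$, and for all large widths when $d\ge4$ (Theorem 12).

## 3 Maximum Boundary Complexity of ReLU Networks

The construction for one hidden layer has three steps. We choose finitely many points in $\mathbb R^{d-1}$, stack nearly horizontal hyperplanes above them, and remove an unwanted affine term by a projective change of coordinates. We then turn to deep networks. All proofs are in the appendix.

### 3.1 Witness Points

Let $n\ge d+2$. Put $k=d-1$, $m=n-k\ge3$, and $s_t=(-1)^{m-1-t}$. Let $g(x)=x_1+\dots+x_k$ on $\mathbb R^k$. A list of functions *separates* a finite set if none of them vanishes at a point of the set and distinct points have distinct sign vectors.

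**Proposition 1.** *There are $\kappa>0$, affine functions $\ell_2,\dots,\ell_m$ on $\mathbb R^k$, and finite sets $W_1\subseteq\dots\subseteq W_m\subset\mathbb R^k$ such that, with*

$$\psi_t=s_1+g+\kappa\sum_{i=1}^k\sigma(x_i)+\sum_{j=2}^ts_j\,\sigma(\ell_j),$$

*the following hold for $1\le t\le m$.*

1. *$|W_t|=\Phi_k(k+t-1)$, and $x_1,\dots,x_k,\ell_2,\dots,\ell_t$ separate $W_t$.*
2. *$\ell_j>0$ on $W_t$ for all $j>t$.*
3. *$s_t\psi_t>0$ on $W_t$.*
4. *The function $E=\kappa\sum_i\sigma(x_i)+\sigma(\ell_{m-1})+\sum_{j\ne m-1}s_j\,\sigma(-\ell_j)$ is positive on $\mathbb R^k$.*

**Example 2.** For $d=2$ and $n=4$, take $\ell_2=M^2-\kappa x$ and $\ell_3=M^3+\kappa^2x$, with $\kappa$ small and then $M$ large. Start with $W_1=\{\pm\frac14\}$, add $2M^2/\kappa$ to obtain $W_2$, and add $-2M^3/\kappa^2$ to obtain $W_3$. The next step turns these sets into $2+|W_1|+|W_2|+|W_3|=11=\Phi_2(4)$ crossed regions.

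### 3.2 Stacking Hyperplanes

Use coordinates $(x,y)\in\mathbb R^k\times\mathbb R$. For $\delta>0$ and $1\le t\le m$, set

$$h_t=y-\sum_{j=2}^t\delta^j\ell_j(x),\qquad a_t=s_{t+1}\,\delta^{-t-1}.$$

Each hyperplane is a smaller perturbation of its predecessor, as in lexicographic extensions of oriented matroids [Björner et al., 1999]. Define

$$\begin{aligned}
f&=s_1(1+y)+g(x)+\kappa\sum_i\sigma(x_i)+\sum_ta_t\,\sigma(h_t),\\
f_0&=\kappa\sum_i\sigma(x_i)+a_{m-2}\,\sigma(h_{m-2})+\sum_{t\ne m-2}a_t\,\sigma(-h_t).
\end{aligned}$$

Both expressions use the same $n$ hyperplanes. Since $\sigma(h)-\sigma(-h)=h$, the difference $f-f_0$ is affine.

**Proposition 3.** *For all small $\delta$, the function $f$ changes sign in $\Phi_d(n)$ regions of this arrangement. Each of them contains a zero of $f$ at which $f_0>0$.*

The affine part of $f$ would require a skip connection. The sign condition on $f_0$ lets us remove it without spending a neuron.

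**Proposition 4.** *Let $f=\Lambda+\sum_{i=1}^nc_i\sigma(q_i)$ on $\mathbb R^d$, with $\Lambda$ and the $q_i$ affine. Suppose that $K$ crossed regions each contain a zero of $f$ at which $\Lambda<0$. Then some network with $d$ inputs and one hidden layer of $n$ neurons has at least $K$ crossed regions.*

### 3.3 Decision Boundary

**Theorem 5.** *For all $d,n\ge1$, the maximum of #Boundary over ReLU networks with $d$ inputs and one hidden layer of $n$ neurons is*

$$\begin{cases}\Phi_d(n)&\text{if }n\ge d+2,\\ \Phi_d(n)-1&\text{if }n\le d+1.\end{cases}$$

*It is attained on a nonempty open set of parameters. It is also attained with all pieces lying in distinct hyperplanes.*

**Remark 6.** By the last statement, merging coplanar pieces does not lower the maximum. For $n\ge d+2$, the hull of $P\cup N$ can have as many upper edges joining $P$ to $N$ as $P\oplus N$ has upper vertices. Piwek et al. note that most Minkowski terms do not directly contribute to the level set, and suggest that further optimization may be possible. In the worst case, every upper vertex contributes.

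### 3.4 Complete Folds

To multiply the number of regions by $\Phi_d(n)$, an inner layer must make $d$ outputs vanish together in every region.

**Definition 7.** A *complete fold* of $\mathbb R^d$ with $n$ neurons is a map

$$F(x)=b-\sum_{i=1}^n\sigma(h_i(x))A_i,\qquad b,A_i\in\mathbb R^d,\quad h_i\text{ affine},$$

that has $\Phi_d(n)$ regions, each containing a zero of $F$ with invertible Jacobian.

**Proposition 8.** *Consider networks with $d$ inputs and hidden widths $n_1,\dots,n_L$.*

1. *If $l<L$ and $\mathbb R^d$ has no complete fold with $n_l$ neurons, then*
$$\#\mathrm{Total}\le\left(\Phi_d(n_l)\Phi_d(n_{l+1})-\binom{n_{l+1}}d\right)\prod_{j\ne l,l+1}\Phi_d(n_j).\tag{2}$$
2. *If complete folds exist for $n_1,\dots,n_{L-1}$, and $n_L\ge d+2$, then some network attains equality throughout (1).*

For $d=1$, Theorem 5 provides complete folds for all $n\ge3$. Hence the maximum of #Boundary is $\prod_l(n_l+1)$ when all widths are at least $3$.

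In higher dimensions, complete folds are much more rigid. Their hyperplanes are in general position. A *face* is a nonempty set $G$ obtained by prescribing the sign, in $\{-,0,+\}$, of each $h_i$. Let $I(G)$ be the set of indices with sign $0$.

**Proposition 9.** *Let $G$ be a face of a complete fold. Let $T_G:\operatorname{aff}(G)\times\mathbb R^{I(G)}\to\mathbb R^d$ be the affine map given by*

$$T_G(x,\lambda)=F(x)-\sum_{i\in I(G)}\lambda_iA_i\qquad(x\in G).$$

*Then $T_G$ is bijective, and its zero $(z_G,\lambda)$ has $z_G\in G$ and all $\lambda_i>0$. Moreover, the Jacobian determinants of $F$ on adjacent regions have opposite signs.*

In particular, any $d$ of the $A_i$ are linearly independent. For a vertex $v$ of the arrangement, let $K_v$ be the cone generated by $\{A_i:i\in I(v)\}$.

**Proposition 10.** *In a complete fold:*

1. *The cones $K_v$ at the vertices of any one region have disjoint interiors. If the region is bounded, they cover $\mathbb R^d$.*
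2. *A hyperplane spanned by $d-1$ of the $A_i$ divides the others into two groups whose sizes differ by at most one.*

Counting the cones that contain a fixed vector now gives the obstruction.

**Proposition 11.** *Let $d\ge2$. If $\mathbb R^d$ has a complete fold with $n$ neurons, then $n\ge2d$ and $n\equiv d\pmod4$. Moreover, with $r=(n-d)/2-1$,*

$$2^d\binom{r+d}d+2^{d-1}\binom{r+d-1}{d-1}\le\Phi_d(n).\tag{3}$$

### 3.5 Affine Pieces of Deep Networks

**Theorem 12.** *For each $d\ge4$ there is a constant $n_0(d)$ such that the following holds. Suppose that, for some $l<L$, either*

- *$d\ge2$ and $n_l\not\equiv d\pmod4$, or*
- *$d\ge4$ and $n_l\ge n_0(d)$.*

*Then both #Boundary and #Total are at most the right side of (2). If $n_{l+1}\ge d$, they are therefore strictly below the product bound. One may take $n_0(4)=17$.*

For example, a 2-5-1 network can have $16$ boundary pieces. A 2-5-5-1 network has at most $246$ regions, whereas the product bound is $256$.

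## 4 Discussion

For one hidden layer, the boundary count of Piwek et al. now has a known maximum in every dimension and at every width. Once $n\ge d+2$, it equals the maximum number of regions. The analogous statement for $d$ outputs is generally false, and this is what lowers the count at depth.

**Limitations and extensions.** (1) We do not determine the exact maximum for deep networks with $d\ge2$, and we do not claim that (2) is sharp. (2) For $d=2,3$ we leave open whether complete folds exist when $n\equiv d\pmod4$. This case includes the 2-10-10-1 and 2-30-30-1 networks used by Piwek et al. For each $d\ge4$, only finitely many widths remain undecided. (3) The results concern the value of the count, and give no faster algorithm for computing it. (4) The extremal networks use weights of very different magnitudes, so trained networks may stay far below the maximum.

## References

- M. Alfarra, A. Bibi, H. Hammoud, M. Gaafar, B. Ghanem. On the decision boundaries of neural networks: A tropical geometry perspective. *IEEE TPAMI*, 2023.
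- A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G. M. Ziegler. *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.
- J. Li. Tropical boundary complexity of deep ReLU binary classifiers. arXiv:2612.08594, 2026.
- G. Montúfar. Notes on the number of linear regions of deep neural networks. *SampTA*, 2017.
- G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
- X. Pan, V. Srikumar. Expressiveness of rectifier networks. *ICML*, 2016.
- P. Piwek, A. Klukowski, T. Hu. Exact count of boundary pieces of ReLU classifiers: Towards the proper complexity measure for classification. *UAI*, 2023. arXiv:2306.08805.
- T. Serra, C. Tjandraatmadja, S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.
- R. P. Stanley. The number of faces of a simplicial convex polytope. *Adv. Math.* 35, 1980.
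- M. Stargalla, C. Hertrich, D. Reichman. The computational complexity of counting linear regions in ReLU neural networks. *NeurIPS*, 2025.
- E. Welzl. Entering and leaving $j$-facets. *Discrete Comput. Geom.* 25, 2001.
- T. Zaslavsky. Facing up to arrangements. *Mem. Amer. Math. Soc.* 154, 1975.
- L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.
- G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.

## Appendix

We repeatedly use $\Phi_d(n+1)=\Phi_d(n)+\Phi_{d-1}(n)$.

### Proof of Proposition 1

**Directions.** For $t=2,\dots,m$ we choose a finite set $D_t\subset\{g=1\}$ and a linear form $u_t$ with positive coefficients such that:

- $|D_t|=\Phi_{k-1}(k+t-2)$;
- $x_1,\dots,x_k,u_2,\dots,u_{t-1}$ separate $D_t$;
- $u_t>0$ on $D_t$.

If $k=0$, take $D_t=\emptyset$ and $u_t=0$. Otherwise proceed in order, keeping any $k$ of the forms $g,x_i,u_j$ linearly independent. The $k+t-2$ forms $x_i,u_2,\dots,u_{t-1}$ then cut $\{g=1\}$ in general position. Let $D_t$ contain one point from each region. A generic form sufficiently close to $g$ serves as $u_t$.

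**Construction.** We will choose $\kappa\in(0,1)$ small in terms of these data, and then $M$ large. Let $\eta_t=\kappa$ if $s_t=1$, and $\eta_t=\kappa^2$ if $s_t=-1$. Put

$$\ell_t=M^t-s_t\eta_tu_t,\qquad W_1=\Big\{\pm\tfrac1{2d}\Big\}^k,\qquad W_t=W_{t-1}\cup\Big\{\frac{2M^t}{\eta_tu_t(p)}\,s_tp:\ p\in D_t\Big\}.$$

**Parts 1 and 2.** Points of $W_t$ have norm $O(M^t)$ as $M\to\infty$, which gives part 2. At the new point associated with $p\in D_t$ we have $\ell_t=-M^t$. So $\ell_t$ distinguishes the new points from those of $W_{t-1}$.

At that new point, $x_i$ has the sign of $s_tp_i$. For $j<t$ and large $M$, $\ell_j$ has the sign of $-s_js_tu_j(p)$. Hence the new points are also separated from one another. Since $|W_1|=2^k=\Phi_k(k)$, part 1 follows by induction.

**Part 3.** On $W_1$ we have $|\psi_1-s_1|\le k/d<1$. Let $t\ge2$. On $W_{t-1}$ we have $\psi_t=s_tM^t+O(M^{t-1})$. A new point has the form $\rho s_tp$ with $\rho$ a positive multiple of $M^t$, and $\sigma(\ell_t)$ vanishes there. Since $g(p)=1$,

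$$s_t\psi_t\ge\rho(1-C\kappa)-O(M^{t-1}),$$

where $C$ depends only on the $u_j$ and $D_j$. This is positive if $\kappa<1/C$ and $M$ is large.

**Part 4.** The coefficients of $u_{m-1}$ are positive, so $\sum_i\sigma(x_i)+\sigma(-u_{m-1}(x))\ge\gamma\|x\|$ for some $\gamma>0$. Since $s_{m-1}=1$, we have $\sigma(\ell_{m-1})\ge\kappa\,\sigma(-u_{m-1})$. The terms of $E$ with $s_j=1$ are nonnegative. For $s_j=-1$ we have $\sigma(-\ell_j)\le\kappa^2|u_j|$. Therefore

$$E(x)\ge\kappa\gamma\|x\|-\kappa^2\sum_j|u_j(x)|.$$

For small $\kappa$ this is positive at every $x\ne0$. Finally, $E(0)=M^{m-1}>0$. ∎

### Proof of Proposition 3

Fix $t\in\{1,\dots,m\}$ and $x\in W_t$, and use the convention $\ell_{m+1}=+\infty$. Put $\tau^*=s_t\psi_t(x)$. Then

$$0<\tau^*<\ell_{t+1}(x).$$

Indeed, for $t<m$, parts 2 and 3 of Proposition 1 give $\ell_{t+1}(x)-\tau^*=s_{t+1}\psi_{t+1}(x)>0$.

Parametrize the vertical line over $x$ by $h_t=\delta^{t+1}\tau$. Restrict $\tau$ to a compact subinterval of $(0,\ell_{t+1}(x))$ with $\tau^*$ in its interior. As $\delta\to0$,

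$$\delta^{-j-1}h_j=\ell_{j+1}(x)+O(\delta)\quad(j<t),\qquad \delta^{-t-1}h_j=\tau-\ell_{t+1}(x)+O(\delta)\quad(j>t).\tag{4}$$

For small $\delta$ this segment lies in one region. In that region, $t$ is the largest index with $h_t>0$, and $h_j$ has the sign of $\ell_{j+1}(x)$ for $j<t$. By part 1 of Proposition 1, different pairs $(t,x)$ give different regions. On the segment,

$$f=\psi_t(x)+s_{t+1}\tau+O(\delta)=s_t(\tau^*-\tau)+O(\delta).$$

So $f$ changes sign, with a zero at $\tau=\tau^*+O(\delta)$.

We evaluate $f_0$ at this zero. If $t=m$, then (4) gives $f_0=E(x)+O(\delta)>0$. If $t<m$, then

$$a_m\sigma(-h_m)=\delta^{t-m}\big(\ell_{t+1}(x)-\tau^*+O(\delta)\big),$$

while all other terms of $f_0$ are $O(\delta^{t-m+1})$. Again $f_0>0$.

There are $2^k$ further regions. For $x\in W_1$, take $y=-s_1\psi_1(x)<0$. Near this point all $h_j$ are negative, and $f=\psi_1+s_1y$ vanishes and changes sign. The term $a_m\sigma(-h_m)$ of $f_0$ is positive and of order $\delta^{-m-1}$, and the others are $O(\delta^{-m})$. So $f_0>0$ here too.

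Only finitely many points are involved, so one small $\delta$ works for all. The number of crossed regions found is

$$2^k+\sum_{t=1}^m\Phi_{d-1}(k+t-1)=\Phi_d(k+m)=\Phi_d(n).\qquad∎$$

### Proof of Proposition 4

Let $\hat\Lambda,\hat q_i$ be the linear forms on $\mathbb R^{d+1}$ with $\hat\Lambda(z,1)=\Lambda(z)$ and $\hat q_i(z,1)=q_i(z)$. On the $d$-dimensional affine space $X=\{\hat\Lambda=-1\}$, the function

$$\tilde f=-1+\sum_ic_i\sigma(\hat q_i)$$

is a network with one hidden layer of $n$ neurons.

The map $\pi(z)=(z,1)/|\Lambda(z)|$ is a homeomorphism from $\{\Lambda<0\}$ onto an open subset of $X$. Positive homogeneity gives $\tilde f\circ\pi=f/|\Lambda|$ and $\hat q_i\circ\pi=q_i/|\Lambda|$. Thus $\pi$ preserves the activation patterns and the sign changes near the $K$ zeros. ∎

### Proof of Theorem 5

For $n\ge d+2$, apply Proposition 4 to Proposition 3 with $\Lambda=f-f_0$. This gives $\Phi_d(n)$ crossed regions, matching (1).

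Let $n\le d+1$, and suppose that $f=b+\sum_ia_i\sigma(h_i)$ has $\Phi_d(n)$ pieces. Then the arrangement is in general position, $f$ is nonconstant on every region, and every region has a piece of its own. A piece that misses its open region is a facet of that region. It would then also be the piece of the neighbouring region. Hence all regions are crossed.

In particular, there is no region where all neurons are inactive. This rules out $n\le d$.

For $n=d+1$ there is a relation $\sum_ic_ih_i=1$ with all $c_i\ne0$. The only missing sign pattern is the one with all $c_ih_i<0$. So all $c_i$ are positive, and after rescaling $\sum_ih_i=1$. Where only neuron $i$ is active, we have $h_i>1$ and $f=b+a_ih_i$. This region is crossed, so $b\ne0$ and $b+a_i$ has the sign of $b$. But where all neurons are active, $f=\sum_ih_i\,(b+a_i)$ has constant sign, a contradiction.

The value $\Phi_d(n)-1$ is attained by $-1+\sum_{i\le n}\sigma(x_i)$ when $n\le d$. When $n=d+1$, it is attained by $-2+\sum_i\sigma(h_i)$, where the $h_i$ are the barycentric coordinates of a simplex. In each case all regions but one are crossed.

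Crossed regions persist under small changes of the parameters, which gives the open set. On the region with active set $I$, the function equals $f_I=b+\sum_{i\in I}a_ih_i$. For generic $a_i$ these affine functions are distinct. If two nonconstant ones satisfy $f_I=\mu f_J$, then their linear parts determine $\mu$, and $\mu\ne1$. Their constant terms then determine $b$. Avoiding finitely many values of $b$ puts all pieces in distinct hyperplanes. ∎

### Proof of Proposition 8

**Part 1.** Consider finitely many affine functions on an open convex set $C$. Call a subset of them *visible* if its gradients are independent and it has a common zero in $C$. The empty set is visible.

The number of regions in $C$ is at most the number of visible subsets. This follows by the usual deletion and restriction. A new nonconstant function $q$ splits at most as many regions as the earlier functions create on $C\cap\{q=0\}$. Adding $q$ to a subset visible there gives a subset visible in $C$.

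Fix a region $R$ of the first $l-1$ layers, with $R=\mathbb R^d$ if $l=1$. The pre-activations of layer $l$ are affine on $R$; extend them affinely to $\mathbb R^d$. They cut $R$ into at most $\Phi_d(n_l)$ regions $C$.

Any $d$ pre-activations of layer $l+1$ form a map of the shape in Definition 7. They are visible in $C$ exactly when this map has a zero in $C$ with invertible Jacobian. The map is not a complete fold, so this happens for at most $\Phi_d(n_l)-1$ regions $C$. Hence layers $l$ and $l+1$ cut $R$ into at most

$$\Phi_d(n_l)\,\Phi_{d-1}(n_{l+1})+\big(\Phi_d(n_l)-1\big)\binom{n_{l+1}}d$$

regions. Every other layer $j$ multiplies the count by at most $\Phi_d(n_j)$, which proves (2).

**Part 2.** We compose layers as in Montúfar et al. [2014]. Suppose that $f$ has $K$ crossed regions, and choose a zero in each. Let $F$ be a complete fold with $n$ neurons. For large $\rho$, the map $\rho F$ sends each of its regions bijectively onto an open set containing all $K$ zeros. So $f\circ(\rho F)$, which has one more hidden layer, has at least $\Phi_d(n)K$ crossed regions. Start from Theorem 5 and iterate. ∎

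### Proof of Proposition 9

We induct on $|I(G)|$. For regions the claim is Definition 7.

Otherwise write $I(G)=J\cup\{i\}$ with $i\notin J$. Let $G^\pm$ be the faces obtained by changing the sign of $h_i$ to $\pm$. They exist by general position and have the same affine hull. Put $T=T_{G^-}$, so that $T_{G^+}=T-h_iA_i$. The zeros $p^\pm$ of these two maps satisfy

$$T(p^-)=0,\qquad T(p^+)=h_i(p^+)A_i,\qquad h_i(p^-)<0<h_i(p^+).$$

Let $p$ be the point of the segment $[p^-,p^+]$ at which $h_i=0$. By convexity, its $x$-coordinate lies in $G$ and its $\lambda$-coordinates are positive. Also $T(p)=\lambda_iA_i$ with $\lambda_i>0$. Since $T_G$ is the restriction of $T-\lambda_iA_i$ to $\{h_i=0\}$, the pair $(p,\lambda_i)$ is the required zero.

The linear part of $T$ is invertible. It maps $p^+-p^-$, which is transversal to $\{h_i=0\}$, to a nonzero multiple of $A_i$. So $A_i$ is transversal to the image of $\{h_i=0\}$, and $T_G$ is bijective.

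Finally, let $J=\emptyset$. The linear parts of $T_{G^-}$ and $T_{G^+}$ agree along $\{h_i=0\}$. They send $p^+-p^-$ to $h_i(p^+)A_i$ and $h_i(p^-)A_i$ respectively. Their determinants therefore have opposite signs. ∎

### Proof of Proposition 10

**Part 1.** Let $C$ be a region. Take a complete chain $G_1,\dots,G_d$ of proper faces of $\overline C$, descending from a facet to a vertex. Associate with it the simplex with vertices $z_{G_1},\dots,z_{G_d}$. As in a barycentric subdivision, these simplices lie in $\partial C$ and have disjoint relative interiors. They cover $\partial C$ if $C$ is bounded.

On $\overline C$, the map $F$ is affine and injective, and it sends the interior point $z_C$ to $0$. Hence the cones over the images of the simplices have disjoint interiors, and they cover $\mathbb R^d$ if $C$ is bounded.

By Proposition 9, $F(z_G)$ lies in the relative interior of the cone generated by $\{A_i:i\in I(G)\}$. So the $d!$ cones whose chains end at $v$ form a barycentric subdivision of $K_v$. This proves part 1.

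**Part 2.** Let $|J|=d-1$. The other hyperplanes meet the line $\{h_j=0:j\in J\}$ in distinct vertices. Consecutive vertices, with index sets $J\cup\{i\}$ and $J\cup\{i'\}$, belong to a common region. Their cones share the facet generated by $\{A_j:j\in J\}$ and have disjoint interiors. Hence $A_i$ and $A_{i'}$ lie on opposite sides of its span. The sides thus alternate along the line. ∎

### Proof of Proposition 11

Every region needs at least $d$ active neurons, so the arrangement has a vertex. In one region at that vertex, the $d$ neurons through it are inactive. Thus $n\ge2d$.

Call $c\in\mathbb R^d$ *generic* if it is not in the span of any $d-1$ of the $A_i$. Let $V(c)$ count the vertices $v$ with $c\in K_v$. Say that a region *covers* $c$ if it has such a vertex. Each vertex belongs to $2^d$ regions, so Proposition 10 gives, for generic $c$,

$$\#\{\text{regions covering }c\}=2^d\,V(c).\tag{5}$$

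**The plane.** Consider a complete fold of $\mathbb R^2$ with $\nu\ge4$ neurons. Its $2\nu$ unbounded regions form $\nu$ pairs $C,C'$ with opposite sign vectors.

Traverse $\partial C$ with $C$ on the left, from the unbounded edge on line $i$ to the unbounded edge on line $j$. By the proof of Proposition 10, the cones at the vertices of $C$ fill an arc of directions from $A_i$ to $A_j$. The arc runs counterclockwise if the Jacobian determinant on $C$ is positive, and clockwise otherwise.

The recession cone of $C'$ is that of $C$ rotated by $\pi$, so $\partial C'$ also runs from line $i$ to line $j$. Passing from $C$ to $C'$ crosses all $\nu$ lines, and each crossing reverses the determinant. The two arcs are therefore equal if $\nu$ is even, and complementary if $\nu$ is odd.

Suppose $\nu$ is odd. Then exactly $\nu$ regions fail to cover any given generic vector. By (5),

$$4\big(V(c)+V(-c)\big)=2\big(\Phi_2(\nu)-\nu\big)=\nu^2-\nu+2.$$

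On the other hand, $V(c)+V(-c)$ counts the pairs $A_i,A_j$ on opposite sides of the line $\mathbb Rc$. For $c$ close to $A_1$, part 2 of Proposition 10 shows that the two sides contain $(\nu-1)/2$ and $(\nu+1)/2$ vectors. Thus $\nu^2-1=\nu^2-\nu+2$. This gives $\nu=3$, a contradiction.

So $\nu$ is even, and the regions that do not cover $c$ come in pairs. By (5), $\Phi_2(\nu)=1+\nu(\nu+1)/2$ is even. Hence $\nu\equiv2\pmod4$.

**Higher dimensions.** Fix $J$ with $|J|=d-2$. Restrict $F$ to the plane $\{h_j=0:j\in J\}$, and take its values modulo $\operatorname{span}\{A_j:j\in J\}$. The regions of this plane are the faces $G$ with $I(G)=J$. By Proposition 9, the resulting map is affine and invertible on each of them, and vanishes at $z_G$. It is therefore a complete fold of $\mathbb R^2$ with $\nu=n-d+2\ge4$ neurons. It follows that $n\equiv d\pmod4$, and in particular $r\ge1$.

**Inequality (3).** We use the known Gale-dual relation between simplices containing a point and face numbers of polytopes; see Welzl [2001].

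First, every open linear half-space $\{w>0\}$ contains at least $r+1$ of the $A_i$. This is clear if fewer than $d$ of them lie outside it. Otherwise, consider the cone of linear forms that are nonpositive on all $A_i$ with $w(A_i)\le0$. It is pointed and nonzero. A generator $w'$ of an extreme ray vanishes on $d-1$ of the $A_i$. By part 2 of Proposition 10, $w'$ is positive on at least $(n-d)/2=r+1$ of them, and these lie in $\{w>0\}$.

Consequently, after deleting any $r$ or fewer of the $A_i$, the rest have a strictly positive linear dependence.

For generic $c$, define

$$Q=\Big\{\lambda\in\mathbb R_{\ge0}^n:\ \sum_i\lambda_i=1,\ \sum_i\lambda_iA_i\in\mathbb Rc\Big\}.$$

This polytope has a strictly positive point. Any $d-1$ of the $A_i$ are independent modulo $c$, so every point of $Q$ has at least $d$ positive coordinates. Hence $Q$ is a simple polytope of dimension $n-d=2r+2$. Its vertices are its points with exactly $d$ positive coordinates, and there are $V(c)+V(-c)$ of them.

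By the positive dependences just found, $Q$ has $n$ facets and any $r$ of them meet. The dual simplicial polytope is thus $r$-neighbourly with $n$ vertices. We use three standard facts about its $h$-vector $(\mathsf h_0,\dots,\mathsf h_{2r+2})$; see Ziegler [1995, Chapter 8].

- Neighbourliness gives $\mathsf h_j=\binom{d+j-1}j$ for $j\le r$.
- The Dehn–Sommerville equations give $\mathsf h_j=\mathsf h_{2r+2-j}$.
- The theorem of Stanley [1980] gives $\mathsf h_{r+1}\ge\mathsf h_r$.

The sum of the $\mathsf h_j$ is the number of vertices of $Q$, so

$$V(c)+V(-c)\ge2\binom{r+d}d+\binom{r+d-1}{d-1}.$$

By (5), $2^{d-1}\big(V(c)+V(-c)\big)\le\Phi_d(n)$. Together these give (3). ∎

### Proof of Theorem 12

By Proposition 8, it suffices to exclude complete folds with $n=n_l$ neurons. The first case is immediate from Proposition 11.

For the second case, fix $d$ and let $n\to\infty$. The left side of (3) is

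$$\Big(\frac{n^d}{d!}-\frac{n^{d-1}}{(d-1)!}\Big)+\frac{n^{d-1}}{(d-1)!}+O(n^{d-2})=\frac{n^d}{d!}+O(n^{d-2}).$$

The right side is

$$\Phi_d(n)=\frac{n^d}{d!}-\frac{d-3}2\cdot\frac{n^{d-1}}{(d-1)!}+O(n^{d-2}).$$

So (3) fails for all large $n$ when $d\ge4$.

For $d=4$, the left side minus the right side equals $(2n^3-39n^2+34n-24)/24$, which is positive for $n\ge20$. The widths $17$, $18$ and $19$ are excluded by the congruence. ∎
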